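# Universality of Stable Structures in Multigroup Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multigroup network formation model of Mohagheghi, Ma and Bullo, explicit thresholds give the number of interconnections in a pairwise stable network of two groups. We show that no comparable description exists once the number of groups is a sufficiently large constant. Fix any decay factor $0<\delta<1$ and link cost $0<c<\delta-\delta^2$. Our societies have a fixed number of groups of a common size $s$, and an importance matrix of the form $F^0+F^1/s$ with one free entry. We prove that their stable networks can represent the finite models of any three-variable first-order sentence over binary relations. As a result, the number of interconnections between two given groups can follow any function with values in $\{0,\dots,s^2\}$ that is computable in $O(s)$ steps from $s$ and the threshold interval containing the free entry. This holds although the stable network is unique up to relabeling and is reached almost surely from every initial network. In another example, a stable network exists exactly when $s$ is the square of the order of a projective plane. For rational parameters and $s$ written in binary, deciding existence is NEXP-complete for a fixed number of groups.

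**Index Terms.** strategic network formation, pairwise stability, multigroup connectivity, lower bounds

## I. Introduction

### A. Motivation and problem description

Mohagheghi, Ma and Bullo [1] study a connections model in which individuals belong to groups, and a symmetric matrix $F$ records how much each group values each other group. When links are cheap enough, every group becomes a clique, and the question is how the cliques are interconnected. For two groups their answer is a staircase. As $F_{12}$ crosses explicit thresholds, the stable network gains interconnections. Between thresholds it is unique up to relabeling, and a natural dynamics finds it.

For more groups, [1] gives sufficient conditions for particular structures, and a five-group example in which the dynamics has several limits. Its conclusion leaves aside the problem of finding the exact parameter boundaries that produce a given number of interconnections.

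One might expect this problem to have a finite answer for each number of groups. Members of a group are interchangeable, payoffs depend only on distances and degrees, and the society is described by finitely many numbers. One might at least expect such an answer when the stable network is unique and the dynamics converges. We show that both expectations are false.

### B. Related literature

The connections model and pairwise stability are due to Jackson and Wolinsky [2]. Jackson and Watts [3] studied improving paths, and showed that for general payoffs these may cycle and stable networks may fail to exist. Versions of the connections model with several kinds of individuals appear in [4] and [5]. The closest work is [1], whose model we use unchanged. One step of our construction reuses its two-group calculation.

Kleinberg and Ligett [6] proved that existence of a stable network is NP-complete in a different model, in which individuals are listed explicitly. Daskalakis and Papadimitriou [7] proved NEXP-completeness for pure Nash equilibria of identical players on a succinctly described torus. Gottesman and Irani [8] proved it for a tiling problem whose rules are fixed and whose only input is the size of the grid. We borrow their idea of encoding the instance in the size. In [7] and [8] the grid is given and the local rules may be designed freely. Here the form of the payoff is prescribed, any two individuals may link, and the individuals must build the grid themselves. Datta [9] proved a universality theorem of a different, algebraic kind for mixed Nash equilibria.

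We use two known tools from logic. The first is Tarski's translation of three-variable sentences into the calculus of relations [10]. The second is the encoding of computations as finite models [11], in the three-variable form given by Kopczyński and Tan [12]. Our contribution is to realize this calculus by pairwise stable networks. We know of no earlier result of this kind for the connections model.

### C. Statement of contribution

All results hold for every fixed $0<\delta<1$ and $0<c<\delta-\delta^2$, which is the regime studied in [1]. The computational statements assume that $\delta$ and $c$ are rational. Each construction uses a constant number of groups of a common size $s\ge3$, and a matrix $F^0+F^1/s$ with one free entry.

Our main result, Theorem IV.4, turns any three-variable sentence over binary relations into such a family of societies. The stable networks correspond to the models of the sentence, and the dynamics converges almost surely whenever a model exists. There are three consequences.

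1. The two-group staircase can be replaced by any function with values in $\{0,\dots,s^2\}$ that is computable in $O(s)$ steps, while uniqueness and convergence are retained (Theorem V.2).
2. Even with uniqueness and convergence, no finite system of polynomial inequalities tells whether two given groups are linked. No algorithm does so in time $O(s^{1-\eta})$ for any $\eta>0$. Whether the two groups are linked for all large $s$ is undecidable (Corollary V.4). These bounds are unconditional.
3. Describing the sizes at which a stable network exists includes the problem of describing the orders of finite projective planes (Theorem V.5). With $s$ in binary, existence is NEXP-complete for a fixed number of groups (Theorem V.6).

The number of groups depends on the object being encoded. It is large, and we do not try to minimize it.

### D. Preliminaries

Write $[s]=\{1,\dots,s\}$. We identify binary relations on $[s]$ with Boolean $s\times s$ matrices. The operations $\neg,\vee,\wedge$ and $\oplus$ (exclusive or) act entrywise, and $(XY)(i,j)=\bigvee_h X(i,h)\wedge Y(h,j)$. The identity and all-ones matrices are $I$ and $J$. For $K\subseteq[s]$, the matrix $\mathbf K$ has $\mathbf K(i,j)=1$ if and only if $j\in K$.

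A *sentence* is a first-order sentence with equality, binary relation symbols $X_1,\dots,X_r$ ($r\geq1$) and one unary symbol $K$, which uses only the variables $x,y,z$. Variables may be quantified repeatedly. Further unary relations can be stored as diagonal matrices. An *$(s,k)$-model* is a model with universe $[s]$ and $|K|=k$.

Turing machines have several one-way infinite tapes. We use the following standard facts about binary languages, where $\ell$ is the input length.

- Some language is decidable in deterministic time $O(2^\ell)$ but not in time $O(2^\ell/\ell^2)$ [13].
- $\mathrm{NP}\ne\mathrm{NEXP}$, and by padding some NEXP-complete language is accepted in nondeterministic time $O(2^\ell)$ [14].

## II. Multigroup Network Formation Model

We recall the model of [1]. Individuals are partitioned into groups $P_1,\dots,P_m$. The importance matrix $F\in[0,1]^{m\times m}$ is symmetric with unit diagonal. For distinct $i\in P_\alpha$ and $j\in P_\beta$, put $\hat F_{ij}=F_{\alpha\beta}$. The payoff of $i$ in an undirected network $\mathcal E$ is

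$$U_i(\mathcal E)=\sum_{j\ne i}\hat F_{ij}\,\delta^{d_{ij}(\mathcal E)}-c\deg_i(\mathcal E),$$

where $d_{ij}$ is graph distance and $\delta^\infty=0$. Throughout, $y_3=\delta-\delta^2$ and $0<c<y_3$.

The *marginal* of a link $ij$ for $i$ is $U_i(\mathcal E\cup\{ij\})-U_i(\mathcal E\setminus\{ij\})$. *Formation Dynamics* draws a uniformly random pair in each period. An absent link is added if both marginals are nonnegative and one is positive. A present link is removed if one marginal is negative. A network is *pairwise stable* if neither change is possible for any pair.

An *interconnection* is a link between different groups, and two groups are *linked* if they have one. Two networks are *equivalent* if they differ by relabeling individuals within groups.

Call a link *wanted* if both its marginals are positive, and *refused* if one is negative. A *strict move* adds a wanted link or removes a refused link.

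**Lemma II.1.** *If from every network some sequence of strict moves leads to a pairwise stable network, then Formation Dynamics reaches a pairwise stable network almost surely from every initial network.*

*Proof.* The dynamics is a finite Markov chain. Its absorbing states are the stable networks, and an absorbing state is accessible from every state. ∎

For groups of size $s$, define the thresholds

$$\tau_0=0,\qquad \tau_k=\frac{c}{y_3\,\big(1+(s-k+1)\delta\big)}\quad(1\le k\le s).\tag{1}$$

A number $f$ has *level* $k\in\{0,\dots,s-1\}$ if $\tau_k<f<\tau_{k+1}$. By [1, Theorem IV.1], a society of two groups of size $s$ has exactly $k$ interconnections when $F_{12}$ has level $k\ge2$. Note that $\tau_k$ is of order $1/s$ for each fixed $k\ge1$.

**Definition II.2 (Family).** A *family* is given by an integer $m\geq 3$ and symmetric $m\times m$ matrices $F^0,F^1$. For $s\ge3$ and $0<f<\tau_s$, its society $\mathcal S(s,f)$ has $m$ groups of size $s$. The importance matrix is $F^0+F^1/s$, with the entries $F_{23}=F_{32}$ replaced by $f$. We require this to be a valid importance matrix for all such $s$ and $f$.

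## III. Results on Formation of Backbones and Matchings

In this section we fix $s\ge3$ and a number $f$ of level $k$.

### A. Reduction to a two-hop game

We first show that auxiliary groups can remove the influence of long paths and restrict which groups interconnect.

**Definition III.1 (Two-Hop Game).** A *two-hop game* has finitely many *types*, each a set of $s$ individuals. Two of the types are called $O$ and $Z$. Every pair of distinct types other than $\{O,Z\}$ is of one of three kinds:

- *joined*;
- *open*, with a price $\theta_{AB}>0$;
- *closed*, with a weight $\omega_{AB}\ge0$.

The type $Z$ is closed to every type except $O$. Put $\omega_{AB}=0$ whenever $A,B$ do not form a closed pair.

A *configuration* is a graph in which each type is a clique, joined pairs are completely connected, closed pairs have no links, and the links between $O$ and $Z$ form a matching of size $k$. Links on open pairs, called *open links*, are arbitrary. An individual $a\in A$ earns $\omega_{AB}$ for each $b\in B$ with whom it has a common neighbor. It pays $\theta_{AB}$ for each of its open links to $B$.

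Choose $\varepsilon>0$ such that

$$\varepsilon\theta_{AB}\le c\ \text{ for every open pair},\qquad \varepsilon s\sum_B\omega_{AB}\le \frac{c\delta}{2}\ \text{ for every type }A.\tag{2}$$

We build a society whose groups are the types together with *helper groups* of size $s$. There is one helper group $H_Y$ for each set $Y$ that consists of a single type or is an open pair. The importance is $1$ between any two helper groups, and between $H_Y$ and each type in $Y$. It is $0$ between $H_Y$ and the other types. Between types, put $F_{OZ}=f$ and

$$F_{AB}=\begin{cases}1,&A,B\text{ joined},\\ (c-\varepsilon\theta_{AB})/y_3,&A,B\text{ open},\\ \varepsilon\omega_{AB}/(\delta y_3),&A,B\text{ closed}.\end{cases}\tag{3}$$

By (1), (2) and $c<y_3$, the number $f$ and the entries for open and closed pairs lie in $[0,1)$. The *backbone* is the set of all links $ij$ with $\hat F_{ij}=1$. A network is *regular* if it is the union of the backbone and a configuration.

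**Lemma III.2 (Formation of the Backbone).**

1. *From every network, strict moves lead to a regular network.*
2. *In a regular network, each link that is not open is wanted if present and refused if absent.*
3. *In a regular network, the marginals of an open link are $\varepsilon$ times its marginals in the two-hop game.*

*Proof.* In every network, both marginals of a backbone link are at least $y_3-c>0$. So all backbone links can be added, and we assume from now on that they are present.

A helper is then adjacent to everyone who has positive importance for it, so it refuses every other link. Through the helpers, members of any two types are within distance $3$, and members of an open pair are within distance $2$.

*Closed pairs.* Consider a link $ab$ on a closed pair. One endpoint, say $a\in A$, has $A\notin\{O,Z\}$. The link cannot bring anyone except $b$ to distance less than $2$ from $a$. Hence $a$ gains only from types closed to $A$, and its gain is at most

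$$(\delta-\delta^3)\,s\sum_B\frac{\varepsilon\omega_{AB}}{\delta y_3}\le\frac{(1+\delta)c}{2}<c.$$

Thus the link is refused. Remove all such links, and all links at helpers that are outside the backbone.

*The pair $\{O,Z\}$.* Consider a link $oz$ with $o\in O$ and $z\in Z$. Because of the backbone, an endpoint gains only from the other endpoint and from its neighbors. So $o$ gains only from $Z$. The individual $z$ gains from $O$, and by (2) it gains an additional amount in $[0,c\delta/2]$ from the other types.

Suppose that one endpoint has another link between $O$ and $Z$. It is then already within distance $2$ of the whole opposite type. Since $f<\tau_s$, its marginal is at most

$$fy_3-c+\frac{c\delta}2<-\frac{c\delta}{1+\delta}+\frac{c\delta}2<0.$$

So $oz$ is refused, and strict removals turn the links between $O$ and $Z$ into a matching.

Now suppose that the other links between $O$ and $Z$ form a matching of size $h-1$ that avoids $o$ and $z$. For $o$, the link $oz$ moves $z$ from distance $3$ to $1$, and it moves $s-h$ unmatched individuals from distance $3$ to $2$. The marginal of $o$ is therefore

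$$f\big[(\delta-\delta^3)+(s-h)(\delta^2-\delta^3)\big]-c=c\,(f/\tau_h-1).$$

The marginal of $z$ is at least as large. Hence the link is wanted if $h\le k$ and refused if $h>k$. Strict moves therefore lead to a matching of size $k$. This proves statements 1 and 2.

*Open pairs.* In a regular network, distances between $O$ and $Z$ depend only on their matching. Members of a closed pair have no common helper neighbor. They are therefore at distance $2$ if they have a common neighbor in the configuration, and at distance $3$ otherwise. The difference in payoff is $F_{AB}(\delta^2-\delta^3)=\varepsilon\omega_{AB}$.

Members of an open pair are at distance $1$ if adjacent, and at distance $2$ otherwise. Including the cost, the difference is $F_{AB}y_3-c=-\varepsilon\theta_{AB}$. No other term of the payoff depends on open links. This proves statement 3. ∎

### B. Interconnections that obey matrix equations

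We next make perfect matchings form along a tree of types. These give the types a common numbering, so the remaining interconnections can be read as Boolean matrices.

**Definition III.3 (Diagram).** A *diagram* consists of:

- a tree on at least two types, one of which is $O$, and a further type $Z$ outside the tree;
- *wires* $A\to C$ between distinct nonadjacent nodes of the tree, at most one on each unordered pair;
- symmetric nonnegative integer weights $\omega_{AD}$ on pairs of distinct types that are not neighbors.

Here two types are *neighbors* if they form a tree edge, a wire, or the pair $\{O,Z\}$. We say that $A$ *values* $D$ if $\omega_{AD}>0$. Each wire $A\to C$ must satisfy the following condition.

**(S)** Among the neighbors of $C$ that $A$ values, none shares a wire with $C$, and one has larger weight with $A$ than all the others together. This one is the *sensor* of the wire.

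A *state* consists of a set $K\subseteq[s]$ of size $k$ and a Boolean matrix $M_{AC}$ for each wire. Put $M_{CA}=M_{AC}^\top$, and put $M_{AB}=I$ on tree edges. The *rule* of a wire $A\to C$ with sensor $D$ is

$$M_{AC}=\begin{cases}\neg\bigvee_B M_{AB}M_{BD},&D\ne Z,\\ \mathbf K,&D=Z,\end{cases}\tag{4}$$

where $B$ ranges over the common neighbors of $A$ and $D$ other than $C$. The right side does not involve the wire itself.

**Lemma III.4 (Realization of Diagrams).** *Every diagram has a family whose groups include its types, with $P_2=O$ and $P_3=Z$, and which has the following property. For all $s\ge3$ and $f$ of level $k$, the society $\mathcal S(s,f)$ has a class of networks, called aligned, such that:*

1. *From every network, strict moves lead to an aligned network.*
2. *Aligned networks up to equivalence correspond bijectively to states up to simultaneous permutation of $[s]$. The matrix $M_{AC}$ records the links between $A$ and $C$.*
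3. *In an aligned network every link is wanted or refused. The possible moves are exactly the changes of one entry of a wire matrix that differs from the right side of its rule.*

*Proof.* We construct a two-hop game in two steps.

First, for each wire $A\to C$ with sensor $D$, make $\{A,C\}$ open with price $\omega_{AD}-\frac12$. Attach a new leaf $Q_{AC}$ to $A$ in the tree, and give the pair $\{C,Q_{AC}\}$ weight $\omega_{AD}$.

Second, let $N$ be one more than the sum of all weights so far. For each node $A$ of the enlarged tree, add a *tag* type $A'$ joined to $A$. Make each edge $AB$ of the enlarged tree open with price $Ns$, and put $\omega_{AB'}=\omega_{BA'}=2N$. All remaining pairs except $\{O,Z\}$ are closed, with weight $0$ unless a weight has been specified.

Let $\Lambda$ be the sum of all weights, which does not depend on $s$. Then $\varepsilon=c\delta/(2\Lambda s)$ satisfies (2), and every entry in (3) is an affine function of $1/s$. We thus obtain a family. By Lemma III.2, it suffices to study open links in configurations.

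*Tree links.* Let $AB$ be an edge of the enlarged tree, with $a\in A$ and $b\in B$. The only tag adjacent to $b$ is $B'$. Moreover, $a$ has a common neighbor with the members of $B'$ exactly when it has a neighbor in $B$.

If $a$ has no other neighbor in $B$, its marginal for $ab$ is at least $2Ns-Ns>0$. Otherwise the marginal is at most $(N-1)s-Ns<0$. The same holds for $b$. So $ab$ is wanted if it shares no endpoint with another link between $A$ and $B$, and it is refused otherwise. Strict moves therefore lead to a perfect matching between $A$ and $B$, and no move changes such a matching.

Call a regular network *aligned* if every edge of the enlarged tree carries a perfect matching. Statement 1 follows.

*Numbering.* Number the members of $O$ arbitrarily, and transport the numbers along the matchings. This is consistent because a tree has no cycles. Write $A[i]$ for the member of $A$ with number $i$. Let $M_{AC}$ record the links $A[i]C[j]$, and let $K$ be the set of $j$ such that $O[j]$ has a neighbor in $Z$.

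Every state arises in this way, and the state determines the network up to equivalence. An equivalence between aligned networks preserves the matchings, so it permutes the numbers of all tree types in the same way. This proves statement 2.

*Wire links.* Consider the link $A[i]C[j]$ on a wire $A\to C$ with sensor $D$. The only possible common neighbor of $C[j]$ and $Q_{AC}[i]$ is $A[i]$. Hence the marginal of $C[j]$ is always at least $\frac12$.

The individual $A[i]$ gains only from neighbors of $C[j]$. Type $A$ does not value the tag $C'$, because $AC$ is not a tree edge. It does not value any new leaf attached to $C$, because $C\to A$ is not a wire. By (S), each remaining type valued by $A$ contains at most one neighbor of $C[j]$. Also by (S), the types other than $D$ contribute at most $\omega_{AD}-1$ in total.

Thus the marginal of $A[i]$ is at least $\frac12$ if $C[j]$ has a neighbor in $D$ that $A[i]$ cannot otherwise reach in two steps. In all other cases it is at most $-\frac12$.

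If $D\neq Z$, that neighbor is $D[j]$. It is otherwise reached in two steps exactly when $\big(\bigvee_BM_{AB}M_{BD}\big)(i,j)=1$, since tags and new leaves are adjacent to only one type of the diagram. If $D=Z$, then $C=O$. The neighbor exists exactly when $j\in K$, and it cannot be reached in any other way.

So the link is wanted when the corresponding entry of the right side of (4) is $1$, and it is refused when that entry is $0$. This proves statement 3. ∎

## IV. Universal Connectivity Structure

### A. From sentences to diagrams

An *expression* is built from $X_1,\dots,X_r,\mathbf K,I$ by complement, union, transposition and product. The following lemma is Tarski's [10]. We include the short proof.

**Lemma IV.1.** *For every sentence $\Phi$ there is an expression $\beta$ whose value is the zero matrix when $\Phi$ holds, and $J$ otherwise.*

*Proof.* We claim that every formula in $x,y,z$ is equivalent to a Boolean combination of entries $\psi(x,y)$, $\psi'(x,z)$, $\psi''(z,y)$ of expressions. Because transposition is available, this form is symmetric in the three variables.

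Atomic formulas have this form. For instance, $K(y)$ is $\mathbf K(x,y)$, and $X_i(x,x)$ is $((X_i\wedge I)J)(x,y)$, where $J=I\vee\neg I$. Boolean connectives preserve the form. For an existential quantifier, pass to disjunctive normal form and use

$$\exists z\,\big[\psi(x,y)\wedge\psi'(x,z)\wedge\psi''(z,y)\big]\iff(\psi\wedge\psi'\psi'')(x,y).$$

Applied to $\exists z\,\neg\Phi$, this gives a single entry $\beta(x,y)$ that is equivalent to $\neg\Phi$ for all $x,y$. ∎

We evaluate expressions with *circuits*. Each gate $v$ has a matrix value $X_v$ and a *sort* $(\lambda_v,\mu_v)$. The sorts serve to prevent unwanted common neighbors in the diagram.

There are four *constant gates*. For $\lambda=1,2,3$, the gate $\iota_\lambda$ has sort $(\lambda,0)$ and value $I$. The gate $\kappa$ has sort $(1,0)$ and value $\mathbf K$.

For every other gate $v$, the numbers $\lambda_v,\mu_v$ are distinct elements of $\{1,2,3\}$. Such a gate has a nonempty list of *terms*. A term is a pair $(u,w)$ of gates, called its *factors*, with

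$$\lambda_u=\lambda_v,\qquad \mu_u\ne\mu_v,\qquad \lambda_w=\mu_v.\tag{5}$$

It follows that $u,v,w$ are distinct and that $\mu_w\ne\mu_v$. The equation of $v$ is

$$X_v=\neg\bigvee_{(u,w)}X_uX_w^\top.\tag{6}$$

**Lemma IV.2.** *Start with the constant gates and with input gates $v_1,\dots,v_r$ of sort $(1,2)$ and values $X_1,\dots,X_r$. Fix an expression and one of the six nonconstant sorts. One can append gates, each using only earlier gates as factors, so that some gate has this sort and evaluates this expression.*

*Proof.* Let $\{\lambda,\mu,\nu\}=\{1,2,3\}$. A gate of sort $(\lambda,\mu)$ can perform either of two operations:

(a) with the term $(\iota_\lambda,w)$, where $\lambda_w=\mu$, it computes $\neg X_w^\top$;

(b) with the term $(u,\iota_\mu)$, where $u$ has sort $(\lambda,\nu)$ or $(\lambda,0)$, it computes $\neg X_u$.

Operation (a) can pass from any nonconstant sort to its reverse. It can also follow the cycle $(1,2)\to(3,1)\to(2,3)\to(1,2)$. So it leads from any of the six sorts to any other, both in an even and in an odd number of steps.

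Consequently, if $X$ is available in one of the six sorts, then $X$ and $\neg X^\top$ are available in all six. By (b), so are $\neg X$ and $X^\top$. Operation (b) also makes $\neg I$ and $\neg\mathbf K$ available.

Suppose that $X$ and $Y$ are available. A term whose factors have values $X$ and $Y^\top$ gives $\neg(XY)$. Two terms of the form (b) give $\neg(X\vee Y)$. The lemma follows by induction on the expression. ∎

We now associate a diagram with any circuit, possibly one with cycles. Its types are $O$, $Z$, $W_0,\dots,W_3$, $V_1,V_2,V_3$, a type $R_\gamma$ for each gate $\gamma$, and types $B_t,S_t$ for each term $t$. Terms of different gates are regarded as distinct. The tree edges are

$$OW_0,\qquad OW_\lambda,\quad W_\lambda V_\lambda\ \ (\lambda=1,2,3),\qquad V_{\lambda_\gamma}R_\gamma,\qquad OS_t,\quad S_tB_t.$$

Let $L$ be an integer larger than the number of terms. The wires are listed below, where $v$ is a nonconstant gate and $t=(u,w)$ is a term of $v$. The only positive weights are those between the tail of a wire and its sensor.

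| Row | Wire | Sensor | Weight | Right side of the rule |
|---|---|---|---|---|
| 1 | $W_0\to V_\lambda$ | $W_\lambda$ | $2L$ | $\neg I$ |
| 2 | $R_{\iota_\lambda}\to O$ | $W_0$ | $L$ | $\neg M_{V_\lambda W_0}$ |
| 3 | $R_\kappa\to O$ | $Z$ | $L$ | $\mathbf K$ |
| 4 | $R_\gamma\to B_t$, for $\gamma\in\{u,w\}$ | $S_t$ | $1$ | $\neg M_{R_\gamma O}$ |
| 5 | $B_t\to R_v$ | $V_{\lambda_v}$ | $1$ | $\neg M_{B_tR_u}$ |
| 6 | $B_t\to W_{\mu_v}$ | $V_{\mu_v}$ | $1$ | $\neg M_{B_tR_w}$ |
| 7 | $R_v\to O$ | $W_{\mu_v}$ | $L$ | $\neg\bigvee_{t\text{ a term of }v}M_{R_vB_t}M_{B_tW_{\mu_v}}$ |

**Lemma IV.3.** *These data form a diagram, whose sensors and rules are as listed.*

*Proof.* The neighbors of each type are as follows, with $t=(u,w)$ again a term of $v$.

| Type | Neighbors in the tree | Other neighbors |
|---|---|---|
| $O$ | $W_0,\dots,W_3$, all $S_t$ | $Z$, all $R_\gamma$ |
| $Z$ | none | $O$ |
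| $W_0$ | $O$ | $V_1,V_2,V_3$ |
| $W_\lambda$ | $O$, $V_\lambda$ | all $B_t$ with $\mu_v=\lambda$ |
| $V_\lambda$ | $W_\lambda$, all $R_\gamma$ with $\lambda_\gamma=\lambda$ | $W_0$ |
| $R_\gamma$ | $V_{\lambda_\gamma}$ | $O$, all $B_t$ with $\gamma\in\{u,v,w\}$ |
| $S_t$ | $O$, $B_t$ | none |
| $B_t$ | $S_t$ | $R_u,R_v,R_w,W_{\mu_v}$ |

No pair is used twice, and no positive weight lies on a pair of neighbors. For each row we check (S) and find the common neighbors of the tail and the sensor.

*Row 1.* The type $W_0$ values $W_1,W_2,W_3$ and $R_{\iota_1},R_{\iota_2},R_{\iota_3}$. Among these, the neighbors of $V_\lambda$ are its tree neighbors $W_\lambda$ and $R_{\iota_\lambda}$, with weights $2L>L$. The common neighbors of $W_0$ and $W_\lambda$ are $V_\lambda$ and $O$, and $M_{W_0O}M_{OW_\lambda}=I$.

*Rows 2, 3 and 7.* Besides the listed sensor, $R_\gamma$ values only types $S_t$. There are fewer than $L$ of these, each of weight $1$. No valued type shares a wire with $O$, so (S) holds.

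In row 2, the common neighbors are $O$ and $V_\lambda$. In row 7, they are $O$ and the types $B_t$ for the terms $t$ of $v$. Indeed, if $v$ is a factor of a term $t'$ of another gate $v'$, then $\mu_v\ne\mu_{v'}$ by (5). So $B_{t'}$ is not a neighbor of $W_{\mu_v}$.

*Row 4.* Since $\mu_\gamma\neq\mu_v$, the only neighbor of $B_t$ valued by $R_\gamma$ is $S_t$. The common neighbors of $R_\gamma$ and $S_t$ are $B_t$ and $O$.

*Rows 5 and 6.* The type $B_t$ values only $V_{\lambda_v}$ and $V_{\mu_v}$. Only the first is a neighbor of $R_v$, and only the second is a neighbor of $W_{\mu_v}$. Both of these adjacencies are tree edges. By (5), the common neighbors of $B_t$ and $V_{\lambda_v}$ are $R_v$ and $R_u$. Those of $B_t$ and $V_{\mu_v}$ are $W_{\mu_v}$ and $R_w$. ∎

Put $X_\gamma=M_{R_\gamma O}$. The rules in rows 1–3 give the constant gates their values. The rules in rows 4–6 give

$$M_{R_vB_t}=X_u,\qquad M_{B_tW_{\mu_v}}=X_w^\top.\tag{7}$$

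Given (7), the rule in row 7 is the gate equation (6).

### B. Pairwise stability and convergence

**Theorem IV.4 (Universality: Pairwise Stability and Convergence).** *Let $0<\delta<1$ and $0<c<\delta-\delta^2$. For every sentence $\Phi$ there is a family such that the following hold for all $s\ge3$, all $0\le k<s$ and all $f$ of level $k$.*

1. *The pairwise stable networks of $\mathcal S(s,f)$, up to equivalence, correspond bijectively to the $(s,k)$-models of $\Phi$, up to isomorphism. Under a suitable numbering, the interconnections between $P_1$ and $P_2$ are given by the relation $X_1$ of the model.*
2. *If $\Phi$ has an $(s,k)$-model, then Formation Dynamics reaches a pairwise stable network almost surely from every initial network.*

*If $\delta$ and $c$ are rational, then the family is rational and can be computed from $\Phi$.*

*Proof.* Take $\beta$ from Lemma IV.1. By Lemma IV.2, append gates so that, for each $i$, some gate $u_i$ of sort $(1,3)$ evaluates $\neg(X_i\oplus\beta)$. Close the circuit by giving the input gate $v_i$ the single term $(u_i,\iota_2)$, which satisfies (5).

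Apply Lemmas IV.3 and III.4, and number the groups so that $P_1=R_{v_1}$. Every step of this construction is effective. By Lemma III.4, the stable networks are exactly the aligned networks in which all rules hold.

Call the wires $R_{v_i}\to O$ the *input wires*, and write $X_i$ for their matrices. List the other wires in the following order:

- rows 1, 2 and 3;
- for each appended gate in turn, rows 4–6 for its terms, followed by row 7;
- rows 4–6 for the terms of the input gates.

The right side of each rule in this list involves only $K$, the input wires, and earlier wires. Call a state *settled* if all rules in the list hold.

For each $(K,X_1,\dots,X_r)$ there is exactly one settled state, and this assignment commutes with permutations of $[s]$. The settled state is reached from any state with the same $K$ and input wires by correcting the listed wires in order. These corrections are strict moves.

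By (7), in a settled state the rule of the $i$th input wire reads

$$X_i=X_i\oplus\beta.\tag{8}$$

It holds exactly when $(K,X_1,\dots,X_r)$ satisfies $\Phi$. This proves statement 1.

For statement 2, start from any network and move to an aligned network with a settled state. If $\Phi$ holds there, the network is stable. Otherwise $\beta=J$, so every entry of every input wire differs from the right side of its rule. Choose an $(s,k)$-model. After permuting $[s]$, it has the form $(K,X_1^*,\dots,X_r^*)$ with the current set $K$.

The right sides of the rules of the input wires involve only wires of rows 5 and 6. They therefore stay fixed as long as only input wires change. So we can change, one at a time and by strict moves, exactly those entries in which $X_i$ differs from $X_i^*$. Settling the state again gives a stable network. Lemma II.1 completes the proof. ∎

**Remark IV.5 (Robustness).** The construction does not rely on indifference. In each stable network, present links are wanted and absent links are refused. Every other network admits a strict move, and the convergence proof uses only strict moves. For given $s$ and $f$ these are finitely many strict inequalities. Hence the set of stable networks and the convergence statement persist under all sufficiently small admissible perturbations of $F$, $\delta$ and $c$.

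## V. Limits on the Characterization of Multigroup Structures

### A. Number of interconnections

We use the standard encoding of a computation, as in [12, Proposition 3.1]. We state it in a form that keeps track of uniqueness.

**Lemma V.1.** *Let $\mathcal M$ be a possibly nondeterministic Turing machine, all of whose runs on $1^k0^{s-k}$ take fewer than $Cs$ steps, where $C$ is an integer. From $\mathcal M$ and $C$ one can compute a sentence whose $(s,k)$-models, up to isomorphism, correspond bijectively to the accepting runs on $1^k0^{s-k}$.*

*Proof.* Require a relation $<$ to be a linear order in which $K$ is an initial segment. This determines $(<,K)$ up to a unique isomorphism.

Index times and tape cells by $[C]\times[s]$, ordered lexicographically. A binary relation on this set is stored as $C^2$ relations on $[s]$, and a unary relation as $C$ diagonal relations. A quantifier over this set becomes a finite conjunction or disjunction of quantifiers over $[s]$, so it needs no new variable. The successor relation and the first and last elements are definable with three variables.

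For each tape and symbol, introduce the relation "at time $x$, cell $y$ of this tape holds this symbol". For each tape, introduce the relation "at time $x$, its head is on cell $y$". For each instruction, introduce the set of times at which it is used. Let a halted machine idle deterministically. The axioms say that:

- the first configuration has the initial state and head positions, and its input is read from $K$;
- exactly one instruction is used at each time, and it agrees with the scanned symbols and with the state left by the previous instruction;
- tape contents and head positions at the next time are those prescribed by this instruction;
- the last state is accepting.

These axioms refer to a time $x$, a cell $y$, and their successors or predecessors. A formula $\chi(x,y)$ is shifted in time by writing $\exists z\,(\mathrm{succ}(x,z)\wedge\chi(z,y))$, after permuting the variable names in $\chi$. Shifts in space are the same. Thus three variables suffice. Given $(<,K)$, the interpretations that satisfy the axioms are exactly the records of accepting runs. ∎

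Call a family *determinate* if, for every $s\ge3$ and every $f$ that has a level, the society $\mathcal S(s,f)$ has exactly one pairwise stable network up to equivalence, and Formation Dynamics reaches it almost surely from every initial network.

**Theorem V.2 (Prescribed Numbers of Interconnections).** *Let $g(s,k)\in\{0,\dots,s^2\}$ be defined for $s\ge3$ and $0\le k<s$. Suppose that a deterministic Turing machine computes $g$, with input and output in binary, in $O(s)$ steps. Then there is a determinate family in which the stable network has exactly $g(s,k)$ interconnections between $P_1$ and $P_2$ whenever*

$$\tau_k<F_{23}<\tau_{k+1}.$$

*Proof.* Consider the following deterministic machine with input $1^k0^{s-k}$. It obtains $s$ and $k$ with binary counters, and computes $g(s,k)=as+b$ with $0\le a\le s$ and $0\le b<s$. It then counts down to write $1^a$ and $1^b$ at the start of two fresh tapes, and accepts. Counting up to or down from a number at most $s$ takes $O(s)$ steps, so the total time is $O(s)$.

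The sentence of Lemma V.1 has exactly one $(s,k)$-model up to isomorphism. Add a new relation, named $X_1$, and the axiom

$$\forall x\,\forall y\ \Big(X_1(x,y)\iff x\le a\ \vee\ (x=a+1\wedge y\le b)\Big).$$

Here elements are identified with their positions in the order. The conditions $x\le a$ and $y\le b$ are read from the last configuration. The condition $x=a+1$ says that $x$ is the least element for which $x\le a$ fails.

The model remains unique, and $X_1$ has exactly $as+b$ nonzero entries. Apply Theorem IV.4. ∎

The hypothesis covers every function with values in $\{0,\dots,s^2\}$ that is computable in time polynomial in the number of digits of $s$.

**Example V.3.** Take $\delta=0.5$ and $c=0.2$, the values used in the figures of [1]. There is a determinate family in which $P_1$ and $P_2$ have a single bridge when the level of $F_{23}$ is prime, and no interconnection at the other levels. There is another in which they have a bridge exactly when the group size is prime.

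In the next statement we use the societies $\mathcal S_s=\mathcal S(s,\tau_1/2)$, which have level $0$. Their importance entries are rational functions of $s$. For a rational family and rational $\delta,c$, these entries can be written down in time polynomial in $\log s$.

**Corollary V.4 (Lower Bounds under Uniqueness and Convergence).** *In statements 2 and 3, let $\delta$ and $c$ be rational.*

1. *There is a determinate family for which no finite Boolean combination of polynomial inequalities in $s$ and the entries of $F$ tells whether $P_1$ and $P_2$ are linked in the stable network of $\mathcal S_s$.*
2. *There is a determinate family for which no deterministic Turing machine, given $s$ and $F$ in binary, answers this question in time $O(s^{1-\eta})$ for any $\eta>0$.*
3. *No algorithm, given a rational determinate family, decides whether $P_1$ and $P_2$ are linked in the stable network of $\mathcal S_s$ for all sufficiently large $s$.*

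*Proof.* In each case we apply Theorem V.2 to a function $g$ with values in $\{0,1\}$.

For statement 1, let $g=1$ exactly when $s$ is prime. Along $\mathcal S_s$, each polynomial becomes a rational function of $s$, whose sign is eventually constant. Primality is not eventually constant.

For statement 2, take a language $\mathcal L$ that is decidable in time $O(2^\ell)$ but not in time $O(2^\ell/\ell^2)$. For a word $\xi$ of length $\ell$, let $s(\xi)$ be the integer with binary expansion $11\xi$. Then $3\cdot2^\ell\le s(\xi)<4\cdot2^\ell$. Let $g(s,k)=1$ exactly when $s=s(\xi)$ for some $\xi\in\mathcal L$. This function is computable in $O(s)$ steps. A machine as in statement 2 would decide $\mathcal L$ in time $O(2^{(1-\eta)\ell})+\ell^{O(1)}$, a contradiction.

For statement 3, take any machine $\mathcal T$. Let $g(s,k)=1$ exactly when $\mathcal T$ halts on the empty input within $s$ steps. The resulting family can be computed from $\mathcal T$. Its groups $P_1$ and $P_2$ are linked for all large $s$ if $\mathcal T$ halts, and for no $s$ otherwise. ∎

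### B. Existence of stable structures

An affine plane of order $q\ge2$ is a set of $q^2$ points with a collection of $q$-point lines, such that any two points lie on exactly one line. Its lines split into $q+1$ parallel classes of $q$ lines each, and lines from different classes meet in one point. An affine plane of order $q$ exists if and only if a projective plane of order $q$ exists [15].

**Theorem V.5 (Stable Structures and Projective Planes).** *There is a family in which, for $s\ge3$ and $f$ of any level, a pairwise stable network exists if and only if $s=q^2$ and there is a projective plane of order $q$. In every stable network, the interconnections between $P_1$ and $P_2$ form the incidence graph of an affine plane with one parallel class removed.*

*Proof.* Read $X_1(x,z)$ as "point $x$ lies on line $z$". Consider the following conditions, each of which uses at most three variables.

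(a) $X_2$ and $X_3$ are equivalence relations, and each class of $X_2$ meets each class of $X_3$ in exactly one element.

(b) A set $T$, stored as a diagonal relation, meets each class of $X_2$ and each class of $X_3$ in exactly one element.

(c) No line contains two distinct $X_2$-equivalent points.

(d) Any two $X_2$-inequivalent points lie on a common line.

By (a) and (b), both relations have $q=|T|$ classes of size $q$. So $s=q^2$, and $q\ge2$.

There are $q^2\binom q2$ pairs of $X_2$-inequivalent points. By (c), each of the $q^2$ lines contains at most $\binom q2$ such pairs. Condition (d) therefore forces each line to have $q$ points, and each inequivalent pair to lie on exactly one line. Adding the classes of $X_2$ as lines gives an affine plane.

Conversely, take an affine plane of order $q$. Use two parallel classes for $X_2$ and $X_3$, and a line of a third class for $T$. Let $X_1$ record incidence with the $q^2$ lines outside the first class. Then (a)–(d) hold. Since $K$ is unrestricted, Theorem IV.4 gives the result at every level. ∎

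Projective planes exist for every prime power order [15], and there is none of order $10$ [16]. In this family, therefore, the dynamics converges almost surely for groups of size $81$ or $121$, and it never converges for groups of size $100$.

**Theorem V.6 (Complexity of Existence).** *Let $\delta$ and $c$ be rational. There is a constant $m$ for which the following problem is NEXP-complete: given $s$ in binary and a rational $m\times m$ importance matrix, decide whether $m$ groups of size $s$ have a pairwise stable network. In particular, the problem is not in NP.*

*Proof.* For membership, guess a network on $ms$ individuals and compute all marginals exactly. This takes time polynomial in $s$ and in the length of $F$.

For hardness, take an NEXP-complete language $\mathcal L$ accepted in nondeterministic time $O(2^\ell)$. Define $s(\xi)$ as in the proof of Corollary V.4. On input $1^k0^{s-k}$, a nondeterministic machine can compute $s$ in binary, and accept exactly when $s=s(\xi)$ for some $\xi\in\mathcal L$. All its runs can be made to take $O(s)$ steps.

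Lemma V.1 and Theorem IV.4 give one fixed family in which $\mathcal S_{s(\xi)}$ has a stable network if and only if $\xi\in\mathcal L$. The map from $\xi$ to $\mathcal S_{s(\xi)}$ is computable in polynomial time. The last assertion follows from $\mathrm{NP}\neq\mathrm{NEXP}$. ∎

**Remark V.7.** Each construction extends to every larger number of groups. Add groups that have importance $0$ for all other groups. Their members form cliques and then refuse all interconnections.

## VI. Conclusion

For two groups, the number of stable interconnections is found by comparing one parameter with explicit thresholds. We have shown that, with a large constant number of groups and a matrix of the form $F^0+F^1/s$, the same thresholds can feed any computation of length $O(s)$. This holds for every decay factor and every cost $0<c<\delta-\delta^2$. The boundary problem left aside in [1] therefore has no general solution by finitely many polynomial inequalities, or by an algorithm that is polynomial in the description of the society. Assuming uniqueness and convergence does not remove the obstacle.

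Our results do not exclude exact descriptions for few groups or for special matrices, and they do not concern efficient networks. Two questions remain. The first is the least number of groups for which universality occurs. The second is whether it occurs with an importance matrix that does not depend on the group size at all.
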